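# LIMIT LAWS OF THE RE-WEIGHTED NADARAYA-WATSON ESTIMATOR OF CONDITIONAL DENSITY UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the re-weighted Nadaraya-Watson estimator of a conditional density for stationary sequences with mixing rate $\alpha(k)=o(k^{-2})$. The covariate value may approach an endpoint at which the design density behaves like $x^{\beta-1}$, $0<\beta<2$. We assume regularity of the kernels, the conditional density and the pairwise densities, and that the expected numbers of observations in the smoothing window and between the endpoint and the covariate value diverge. We then give a necessary and sufficient condition for asymptotic normality around a consistent centering. Where it fails, the subsequential limit laws are $\beta$-stable or other non-Gaussian infinitely divisible laws, except in a thin zone where we show that the estimator tends to zero. At interior points the theorem of Wang and Xiong (2017) is recovered under weaker assumptions.

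**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; boundary behaviour; stable law; α-mixing

**2000 Mathematics Subject Classification** 62G07; 62E20

## 1 Introduction

Hall, Wolff and Yao (1999) tilted the Nadaraya-Watson weights by empirical likelihood, so that they stay nonnegative and satisfy the first moment identity of local linear weights. This re-weighted Nadaraya-Watson (RNW) method was developed for regression by Cai (2001) and Liang (2012), for conditional densities by De Gooijer and Zerom (2003), and for conditional variances by Xu and Phillips (2011). Wang and Xiong (2017) proved asymptotic normality of the conditional density estimator with two bandwidths $h_n,b_n$. They work at a fixed interior point where the design density is positive and twice differentiable. They assume $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$, and a further condition that links the mixing rate to the bandwidths. The boundary results of Cai (2001) and Xu and Phillips (2011) concern points at distance $ch_n$ from an endpoint, with $c>0$ fixed and a positive design density.

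These results do not say how far the normal approximation extends. Nonnegative weights cannot have their mean at the endpoint itself, so it must break down somewhere. In a related setting, Ghosh and Chaudhuri (2019) showed that empirical likelihood weights can degenerate under a fixed misspecified constraint. For which sequences of points is the RNW estimator asymptotically normal, and what is its law at the others?

This paper addresses both questions for design densities of order $x^{\beta-1}$ near the endpoint $0$, where $0<\beta<2$, under conditions (A1)-(A4) below. There are three contributions.

First, Theorem 3.1 shows that asymptotic normality around a consistent centering holds if and only if an explicit deterministic sequence $\rho_n$ tends to infinity. At interior points this condition is just $nh_nb_n\to\infty$. The theorem of Wang and Xiong (2017) therefore holds for a merely continuous design density, with $\alpha(k)=o(k^{-2})$ and no link between mixing and bandwidths.

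Second, Theorem 3.2 identifies the limit law when $\rho_n\to\rho<\infty$, outside a thin zone next to the endpoint. It is $\beta$-stable if $\rho=0$, and a non-Gaussian infinitely divisible law if $\rho>0$.

Third, Corollary 3.1 locates the transition. For example, if the design density has a positive limit at $0$, then
$$\frac{\widehat f_{RNW}(y|x_n)}{\min\{1,(x_n/h_n)\log(nh_nb_n)\}}\xrightarrow{P}f(y|0).\tag{1.1}$$
If $1<\beta<2$, the estimator is inconsistent on a fixed fraction of the boundary region.

As far as we know, the criterion and the non-Gaussian limits are new. The mixing rate itself is not: conditions of this order were used for kernel density estimators by Bosq, Merlevède and Peligrad (1999), Dedecker and Merlevède (2002) and El Machkouri (2011). We do not treat $\beta\ge2$.

Section 2 defines the estimator and its population weights. Section 3 contains the assumptions and results, Section 4 the proofs, and Section 5 two quoted lemmas.

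## 2 Model and RNW Estimator

### 2.1 Model

Let $\{(X_i,Y_i),i\ge1\}$ be a strictly stationary sequence of copies of $(X,Y)\in\mathbb R^2$, with strong mixing coefficients $\alpha(k)$. Write $g$ for the density of $X$ and $f(\cdot|\cdot)$ for the conditional density of $Y$ given $X$. Fix $y$, points $x_n\to x_0$, and positive bandwidths $h_n,b_n\to0$. We always assume one of the following two cases.

**(I)** *Interior point.* The density $g$ is continuous and positive at $x_0$. Here we set $\beta=1$ and $c_n=\infty$.

**(E)** *Endpoint.* We have $X\ge0$, $x_n>0$ and $x_0=0$. For some $\beta\in(0,2)$, the ratio $g(x)/x^{\beta-1}$ has a finite positive limit as $x\downarrow0$. Here we set $c_n=x_n/h_n$.

### 2.2 RNW estimator

Given kernels $K$ and $\Lambda$, put
$$u_i=\frac{X_i-x_n}{h_n},\quad s_i=\frac{Y_i-y}{b_n},\quad \Lambda_i=\frac{\Lambda(s_i)}{b_n},\quad v(u)=uK(u).$$
If the numbers $v(u_i)$ take both signs, there is a unique $\widehat\eta$ such that all $1+\widehat\eta v(u_i)$ are positive and
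$$\sum_{i=1}^n\frac{v(u_i)}{1+\widehat\eta v(u_i)}=0.\tag{2.1}$$
The RNW estimator is then
$$\widehat f_n=\widehat f_{RNW}(y|x_n)=\sum_{i=1}^nw_i^{RNW}\Lambda_i,\qquad w_i^{RNW}\propto\frac{K(u_i)}{1+\widehat\eta v(u_i)},\quad\sum_{i=1}^nw_i^{RNW}=1.\tag{2.2}$$
Otherwise we set $\widehat f_n=0$.

### 2.3 Population weights

Let $N_n=nP(|u_1|\le1)$ and $M_n=N_nb_n$, and let $G_n$ be the law of $u_1$ given $|u_1|\le1$. For $c\in[0,\infty)$, let $G^c$ be the law on $[-1,1]$ with density proportional to $(u+c)^{\beta-1}I(u>-c)$. Let $G^\infty$ be the uniform law. Put $\bar c=\min(c,1)$ and
$$L(\eta;G)=\int\frac{v}{1+\eta v}\,dG,\qquad \mathcal I(c)=\Big\{\eta:\inf_{[-\bar c,1]}(1+\eta v)>0\Big\}.$$
The function $L$ is strictly decreasing in $\eta$. We call $c\in(0,\infty]$ *regular* if $L(\cdot;G^c)$ has a zero in the open interval $\mathcal I(c)$. All other values, and $c=0$, are called *singular*.

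Let $\eta_n$ be the zero of $L(\cdot;G_n)$ in $\mathcal I(c_n)$, or the right endpoint of $\mathcal I(c_n)$ if there is no zero. Define
$$\omega_n=\frac{K}{1+\eta_nv},\qquad\delta_n=\inf_{[-\bar c_n,1]}(1+\eta_nv),\qquad\epsilon_n=\bar c_n\delta_n,\qquad\rho_n=M_n^{1/\beta}\epsilon_n.\tag{2.3}$$

## 3 Assumptions and the Main Results

Below, $C$ denotes a positive constant that may vary between occurrences. The sets $U(x_0)$ and $U(y)$ are small neighborhoods, the first being one-sided in case (E). We use the following conditions.

(A1) (i) $K$ and $\Lambda$ are bounded symmetric densities that vanish outside $[-1,1]$.

(ii) In case (E), $K$ is continuous on $[-1,1]$, positive on $(-1,1)$ and nonincreasing on $[0,1]$, and $v$ has a Lipschitz derivative on $[-1,1]$.

(A2) $f(\cdot|\cdot)$ is twice continuously differentiable for covariates in $U(x_0)$ and responses in $U(y)$, and $f_0:=f(y|x_0)>0$.

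(A3) For every $j\ge1$, the vectors $(X_1,X_{j+1})$ and $(X_1,X_{j+1},Y_1,Y_{j+1})$ have densities on $U(x_0)^2$ and $U(x_0)^2\times U(y)^2$ respectively. Both are at most $Cg(x')g(x'')$, where $x',x''$ are the first two arguments.

(A4) $\alpha(k)=o(k^{-2})$ and $M_n\to\infty$. In case (E), also $nx_n^\beta\to\infty$.

**Remark 3.1** The uniform, triangular, Epanechnikov and biweight kernels satisfy (A1). If $\beta=1$, then (A3) only asks for bounded densities, and $M_n\asymp nh_nb_n$. The last part of (A4) says that the expected number of covariates in $(0,x_n)$ diverges. Some such covariate is needed for (2.1) to be solvable.

Write $\Delta_{ij}=\int u^iK^j(u)du$, $\nabla_{ij}=\int s^i\Lambda^j(s)ds$ and $m_n(x)=E(\Lambda_1|X_1=x)$. Let $f^{(2,0)}$ and $f^{(0,2)}$ be the second derivatives of $f$ in the covariate and in the response.

**Theorem 3.1** *Under* (A1)-(A4), *there exist constants $A_n\to f_0$ and $\sigma_n>0$ such that*
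$$(\widehat f_n-A_n)/\sigma_n\xrightarrow{D}N(0,1)\tag{3.1}$$
*if and only if $\rho_n\to\infty$. In that case, with $\mu_n=\int u^2\omega_ndG_n/\int\omega_ndG_n$, one may take*
$$A_n=f(y|x_n)+\tfrac12h_n^2\mu_nf^{(2,0)}(y|x_0)+\tfrac12b_n^2\nabla_{21}f^{(0,2)}(y|x_0)+o(h_n^2\mu_n+b_n^2),\tag{3.2}$$
$$\sigma_n^2=\frac{f_0\nabla_{02}\int\omega_n^2\,dG_n}{M_n\left(\int\omega_n\,dG_n\right)^2}\to0.\tag{3.3}$$
*Moreover, $\sigma_n^2$ may then be replaced by $\widehat\sigma_n^2=b_n^{-1}\nabla_{02}\widehat f_n\sum_i(w_i^{RNW})^2$.*

**Remark 3.2** In case (I), the proof of Lemma 4.2(1) gives $\eta_n\to0$. Hence $\rho_n\sim M_n\sim2g(x_0)nh_nb_n$, $\mu_n\to\Delta_{21}$, and $nh_nb_n\sigma_n^2\to f_0\Delta_{02}\nabla_{02}/g(x_0)$. Taking $x_n=x_0$ yields both conclusions of Theorem 3.1 of Wang and Xiong (2017).

For singular $c_0$, Lemma 4.2 shows that $c_0<1$ and $v'(c_0)>0$. We then put
$$q=\frac{K(c_0)}{v'(c_0)},\qquad D_0=\int\frac{(u+c_0)K(u)}{v(u)+c_0K(c_0)}\,dG^{c_0}(u).$$
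Both constants equal $1$ if $c_0=0$. Let $\ell_n$ be $1$, $\log M_n$ or $M_n^{1-1/\beta}$ according as $\beta<1$, $\beta=1$ or $\beta>1$.

**Theorem 3.2** *Assume* (A1)-(A4), *$c_n\to c_0$ and $\rho_n\to\rho<\infty$. Then $c_0$ is singular. With*
$$A_n'=\frac{c_n\int I(u+c_n>qM_n^{-1/\beta})\,m_n(x_n+h_nu)\,\omega_n\,dG_n}{\int(u+c_n)\,\omega_n\,dG_n},$$
*we have*
$$\frac{D_0M_n^{1-1/\beta}}{c_n}(\widehat f_n-A_n')=S_n+O_p\Big(\frac{\ell_n}{n^{1/\beta}x_n}\Big),\qquad S_n\xrightarrow{D}S.\tag{3.4}$$
*Here, with $\lambda_0=f_0\{q/(1+c_0)\}^\beta$,*
$$\log Ee^{\mathrm i\xi S}=\lambda_0\int_0^\infty\!\!\int_{-1}^1\Big\{\exp\Big(\frac{\mathrm i\xi\Lambda(s)}{r+\rho}\Big)-1-\frac{\mathrm i\xi\Lambda(s)}{r+\rho}I(r>1)\Big\}ds\,\beta r^{\beta-1}dr.\tag{3.5}$$

**Remark 3.3** The variable $S$ has a nonzero Lévy measure, so it is neither constant nor Gaussian. If $\rho=0$, this measure gives mass $\lambda_0a^{-\beta}\int\Lambda^\beta$ to $(a,\infty)$, so $S$ is a totally skewed $\beta$-stable variable. The remainder in (3.4) tends to zero whenever $\beta<1$ or $c_0>0$. In the thin zone $n^{1/\beta}x_n=O(\ell_n)$ we do not identify the limit law, but we show that $\widehat f_n\xrightarrow{P}0$ there.

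**Corollary 3.1** *Assume* (A1)-(A4) *in case* (E).

(1) *Let $\beta<1$. Then $\rho_n\to\infty$ if and only if $\bar c_nM_n^{1/\beta-1}\to\infty$. This is also necessary and sufficient for $\widehat f_n\xrightarrow{P}f_0$.*

(2) *Let $\beta=1$. Then $\rho_n\to\infty$ if $\liminf c_n\log M_n>1$, and $\rho_n\to0$ if $\limsup c_n\log M_n<1$. Relation* (1.1) *always holds.*

(3) *Let $\beta>1$ and $c_n\to c_0$. If $c_0$ is regular, then $\rho_n\to\infty$. If $c_0$ is singular, then*
$$\widehat f_n\xrightarrow{P}\vartheta(c_0)f_0,\qquad\vartheta(c_0)=\frac{c_0}{D_0}\int\frac{K(u)}{v(u)+c_0K(c_0)}\,dG^{c_0}(u)\le1,$$
*and $\rho_n=0$ for large $n$ if $\vartheta(c_0)<1$. Every sufficiently small $c_0$ is singular with $\vartheta(c_0)<1$.*

**Remark 3.4** Take the uniform kernel. If $\beta>1$, the singular values are $c\le\beta-1$, and $\vartheta(c)=\beta c/\{(\beta-1)(1+c)\}$. If the design is uniform and $c_n=0.1$, then $\epsilon_n\approx1.8\times10^{-5}$, so $\rho_n>1$ requires $M_n>5\times10^4$.

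The failure can be avoided by shrinking the window. All $c\ge1$ are regular by Lemma 4.2. Hence, if $x_n\le h_n$, replacing $h_n$ by $x_n$ restores (3.1) whenever $nb_nx_n^\beta\to\infty$.

## 4 Proof

By passing to subsequences we may assume $c_n\to c_0\in[0,\infty]$. Then $G_n\to G^{c_0}$ in total variation, by Scheffé's lemma. We drop the index $n$ from $h,b,c,N,M$. Every function of $u_i$ is taken to be zero when $|u_i|>1$. For a function $\psi$ of $u$, put
$$[\psi]=\int_0^\infty G_n(|\psi|>a)^{1/2}da.$$
Minkowski's inequality gives $\int\psi^2dG_n\le[\psi]^2$.

We need three lemmas. The first combines a level set decomposition, as in Rio (1993), with the comparison of characteristic functions in Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008).

**Lemma 4.1** (1) *For bounded $\psi_n$, $\operatorname{Var}\sum_i\psi_n(u_i)\le CN[\psi_n]^2$.*

(2) *Let $\phi_n(u,s)$ be real and vanish outside $[-1,1]^2$. Suppose that $\min(|\phi_n|,1)\le\psi_n(u)$ with $M[\psi_n]^2=O(1)$. Then, for $\phi_{ni}=\phi_n(u_i,s_i)$ and each real $\xi$,*
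$$E\exp\Big(\mathrm i\xi\sum_i\phi_{ni}\Big)-\exp\{nE(e^{\mathrm i\xi\phi_{n1}}-1)\}\to0.$$

**Proof** Let $Z_i=u_i$ in part (1) and $Z_i=(u_i,s_i)$ in part (2). Let $\chi$ be a bounded complex function that vanishes outside $[-1,1]$, respectively $[-1,1]^2$. Put $\chi_i=\chi(Z_i)$ and $\|\chi\|=\int_0^\infty P(|\chi_1|>a)^{1/2}da$. Covariances are taken without conjugation. We claim that, uniformly in $\chi$, $l$, and variables $W$ with $|W|\le1$ that are measurable with respect to $Z_1,\dots,Z_l$,
$$\sum_{j>l}|\operatorname{Cov}(W\chi_l,\chi_j)|=o(1)\|\chi\|^2.\tag{4.1}$$

Write $\chi=\int_0^\infty\chi^ada$ with $\chi^a=(\chi/|\chi|)I(|\chi|>a)$, and let $p^2=P(|\chi_1|>a)P(|\chi_1|>a')$. By (A2), (A3) and Lemma 5.1,
$$|\operatorname{Cov}(W\chi^a_l,\chi^{a'}_j)|\le C\min\{p^2,\alpha(j-l)\}.$$
For each $\gamma>0$, (A4) gives, as $p\to0$,
$$\sum_k\min\{p^2,\alpha(k)\}\le\gamma p+\sum_{k>\gamma/p}\alpha(k)=\gamma p+o(p).$$
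Since $p\le N/n\to0$, integration over $a$ and $a'$ proves (4.1). Part (1) follows because $E\psi_n(u_1)^2\le\|\psi_n\|^2=(N/n)[\psi_n]^2$.

For part (2), take $\chi=e^{\mathrm i\xi\phi_n}-1$. Then $|\chi|\le(2+|\xi|)\psi_n(u)I(|s|\le1)$, so $n\|\chi\|^2\le CM[\psi_n]^2=O(1)$. Let $\Pi_j=\prod_{l\le j}(1+\chi_l)$, so that $|\Pi_j|=1$ and $\Pi_{j-1}=1+\sum_{l<j}\Pi_{l-1}\chi_l$. Hence
$$E\Pi_j-(1+E\chi_1)E\Pi_{j-1}=\sum_{l<j}\operatorname{Cov}(\Pi_{l-1}\chi_l,\chi_j).$$
Iterating this identity and using $|1+E\chi_1|\le1$ and (4.1), we get $E\Pi_n-(1+E\chi_1)^n\to0$. Finally, $\operatorname{Re}E\chi_1\le0$ gives
$$|(1+E\chi_1)^n-e^{nE\chi_1}|\le n|E\chi_1|^2\le nP(\chi_1\ne0)\|\chi\|^2\to0.\qquad\square$$

When $c_0$ is singular we use the notation
$$t=u+c,\quad v^*=cK(c),\quad d(t)=v(u)+v^*,\quad w_z(t)=\frac{K(u)}{d(t)+z},\quad\Phi_n(z)=\int(t-c)w_z\,dG_n.$$

**Lemma 4.2** (1) *If $c_0$ is regular, then $\eta_n$ converges and $\epsilon_n$ has a positive limit.*

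(2) *If $c_0$ is singular, then case* (E) *holds, $c_0<1$, $v'(c_0)>0$, and either $c_0=0$ or $\beta>1$. For large $n$, $0<t\le1+c$ and $z\ge0$,*
$$C^{-1}\max\{tK(u),\min(t,c)\}\le d(t)\le Ct,\tag{4.2}$$
$$\frac{I(t\le1/2)}{C(t+z)}\le w_z(t)\le\frac C{t+z},\qquad\frac{K(u)}{d(t)^2}\le C\Big(\frac1{t^2}+\frac1c\Big).\tag{4.3}$$
*Uniformly in $z\ge0$, as $t\to0$ and $n\to\infty$,*
$$w_z(t)\sim\frac q{t+z/v'(c_0)}.\tag{4.4}$$
*Further, $\eta_n=1/(v^*+z_n)$ with $0\le z_n\to0$, and $\Phi_n(z)>0$ for $z>z_n$. If $z_n=0$, then $\epsilon_n=0$. Along the indices with $z_n>0$,*
$$\Phi_n(z_n)=0,\qquad z_n/c=o(z_n^{\beta/2}),\qquad z_n\sim K(c_0)\epsilon_n.\tag{4.5}$$

(3) *Let $c_0=0$. If $\beta=1$, then $c\log(1/\epsilon_n)\to1$. If $\beta<1$, then $c\,\epsilon_n^{\beta-1}\to\sin(\pi\beta)/(\pi\beta)$.*

**Proof** (1) Let $\eta_0$ be the zero of $L(\cdot;G^{c_0})$. In case (I), $\eta_0=0$ and $v$ is bounded. In case (E), $v$ is continuous on $[-1,1]$. Thus, for $\eta$ near $\eta_0$ and $n$ large, $1+\eta v$ is bounded away from zero on $[-\bar c_n,1]$, and $L(\eta;G_n)\to L(\eta;G^{c_0})$. Monotonicity gives $\eta_n\to\eta_0$, and the claim follows.

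(2) By symmetry $c_0=\infty$ is regular, so case (E) holds. Suppose first that $0<c_0<\infty$. The function $v$ is Lipschitz, and the density of $G^{c_0}$ is bounded below near a maximum point of $v$. So $L(\cdot;G^{c_0})\to+\infty$ at the left end of $\mathcal I(c_0)$. By monotone convergence at the right end, $c_0$ is singular exactly when
$$\int\frac v{v-v_{\min}}\,dG^{c_0}\ge0,\qquad v_{\min}=\min_{[-\bar c_0,1]}v.\tag{4.6}$$

The integral equals $-\infty$ if the minimum is attained at some $u>-c_0$. It also equals $-\infty$ if the minimum is attained at $-c_0$ and either $\beta\le1$ or $v'(-c_0)=0$. In the latter case $v-v_{\min}\le C(u+c_0)^2$, and we use $\beta<2$. Hence $c_0\le1$, $\beta>1$, the minimum is attained only at $-c_0$, and $v'(c_0)=v'(-c_0)>0$.

Suppose that $c_0=1$. For $0<u<1$ put $a(u)=v(u)/K(1)$. Then $u\le a<1$, and the integral in (4.6) is a positive multiple of
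$$\int_0^1a\Big\{\frac{(1+u)^{\beta-1}}{1+a}-\frac{(1-u)^{\beta-1}}{1-a}\Big\}du\le\int_0^1a\{(1+u)^{\beta-2}-(1-u)^{\beta-2}\}du<0.$$
Thus $c_0<1$. The properties just found give $t/C\le d(t)\le Ct$ for large $n$, which implies (4.2).

Now let $c_0=0$. Choose $t_0>0$ with $v'\ge K(0)/2$ on $[-t_0,t_0]$, and let $c\le t_0/2$. Then $d(t)\ge tK(0)/2$ for $t\le t_0$, and $d(t)\ge v^*+tK(u)/2$ for $t\ge t_0$. So (4.2) holds again.

In both cases $K(u)\ge1/C$ for $t\le1/2$, and (4.3) follows from (4.2). Relation (4.4) follows from $d(t)=t\{v'(c_0)+O(t+|c-c_0|)\}$.

Under $G_n$, the variable $t$ has density $(1+o(1))\beta t^{\beta-1}/(1+c_0)^\beta$, uniformly on $(0,1+c]$. Together with (4.3), this shows that for any sequence $0\le z\to0$,
$$\int tw_z\,dG_n\to D_0>0,\qquad\int w_z\,dG_n=o(z^{\beta/2-1})\quad\text{if }z>0.\tag{4.7}$$

The right endpoint of $\mathcal I(c)$ is $1/v^*$, and for $z>0$,
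$$L\big(1/(v^*+z);G_n\big)=(v^*+z)\Phi_n(z),\qquad\frac{d}{dz}\{(v^*+z)\Phi_n(z)\}=\int(t-c)^2w_z^2\,dG_n.\tag{4.8}$$
For fixed $z>0$, $\Phi_n(z)$ has a positive limit. This is immediate if $c_0=0$, and otherwise it holds because $L(\cdot;G^{c_0})>0$ on $\mathcal I(c_0)$. Hence $\eta_n=1/(v^*+z_n)$ with $0\le z_n\to0$, and $\Phi_n>0$ to the right of $z_n$. Also $\epsilon_n=cz_n/(v^*+z_n)$. If $z_n>0$, then $\Phi_n(z_n)=0$, that is,
$$c\int w_{z_n}dG_n=\int tw_{z_n}dG_n\to D_0.\tag{4.9}$$
Now (4.7) yields (4.5).

(3) For $\beta\le1$ we have $\int w_0\,dG_n=\infty$, so $z_n>0$. By (4.3)-(4.5),
$$\int w_{z_n}dG_n\sim\int_0^1\frac{\beta t^{\beta-1}}{t+\epsilon_n}dt.$$
The right side is asymptotic to $\log(1/\epsilon_n)$ if $\beta=1$, and to $\epsilon_n^{\beta-1}\pi\beta/\sin(\pi\beta)$ if $\beta<1$. Apply (4.9) with $D_0=1$. $\square$

For singular $c_0$ and $0<z\le1$, put $H_z(t)=z/(t+z)+z^{\beta/2}\le2$. If $a>2z^{\beta/2}$, then $G_n(H_z>a)\le C(z/a)^\beta$. Since $\beta<2$, it follows that
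$$[H_z]\le Cz^{\beta/2}.\tag{4.10}$$
Let $H=H_{\epsilon_n}$ if $c_0$ is singular and $H=1$ if $c_0$ is regular. When $\epsilon_n>0$, define
$$J=N\epsilon_n^\beta,\qquad\Omega=\delta_n\omega_n,\qquad\zeta=u\Omega/\bar c,\qquad\theta=(\widehat\eta-\eta_n)\bar c/\delta_n.$$
A subscript $i$ denotes evaluation at $u_i$. Note the identity
$$1+\widehat\eta v=(1+\eta_nv)(1+\theta\zeta).\tag{4.11}$$

**Lemma 4.3** *With probability tending to one, the $v(u_i)$ take both signs. If $J\to\infty$, then*
$$\Omega+|\zeta|\le CH,\qquad N[H]^2\le CJ,\qquad N\!\int\Omega^2dG_n\asymp N\!\int\zeta^2dG_n\asymp J,\tag{4.12}$$
*and $\theta=O_p(J^{-1/2})$.*

**Proof** The numbers of positive and of negative $v(u_i)$ have means at least $N\bar c^{\,\beta}/C$, which diverges by (A4). By Lemma 4.1(1), each variance is at most $C$ times the mean. This proves the first claim.

For regular $c_0$, (4.12) follows from Lemma 4.2(1). For singular $c_0$ we have $\Omega=z_nw_{z_n}$ and $|\zeta|\le\Omega+Cz_n/c$. The upper bounds then follow from (4.3), (4.5) and (4.10). For the lower bounds, note that $\Omega$ and $|\zeta|$ are bounded below on $\{t\le\epsilon_n\}$, because $\epsilon_n=o(c)$.

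Since $E\zeta_1=0$ and $\zeta^2\le CH$, Lemma 4.1(1) gives $\sum\zeta_i=O_p(J^{1/2})$ and $\sum\zeta_i^2=(1+o_p(1))N\int\zeta^2dG_n$. By (4.11), equation (2.1) reads $\sum\zeta_i/(1+\theta\zeta_i)=0$, with $0<1+\theta\zeta_i\le1+C|\theta|$. The argument of Owen (1990), also used by Wang and Xiong (2017), now gives
$$\frac{|\theta|}{1+C|\theta|}\sum\zeta_i^2\le|\theta|\sum\frac{\zeta_i^2}{1+\theta\zeta_i}=\Big|\sum\zeta_i\Big|.$$
Hence $\theta=O_p(J^{-1/2})$. $\square$

**Proof of Theorem 3.1 (sufficiency)** Here $Jb=\rho_n^\beta\to\infty$, so Lemma 4.3 applies. Put
$$A_n=\frac{\int m_n(x_n+hu)\,\omega_n\,dG_n}{\int\omega_n\,dG_n}=\frac{E\Omega_1\Lambda_1}{E\Omega_1},\qquad V_n^2=\frac{f_0\nabla_{02}N}b\int\Omega^2dG_n\asymp\frac Jb.$$

**Step 1** We compute the bias. By (A1) and (A2), uniformly for $u$ in the support of $G_n$,
$$m_n(x_n+hu)=f(y|x_n)+hu\,\partial_xf(y|x_n)+\tfrac12h^2u^2\{f^{(2,0)}(y|x_0)+o(1)\}+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x_0)+o(b^2).$$
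Since $\omega_n\ge0$ and $\int u\omega_ndG_n=L(\eta_n;G_n)=0$, this gives (3.2).

**Step 2** We remove the random multiplier. By (4.11), the RNW weights are proportional to $\widehat\Omega_i=\Omega_i/(1+\theta\zeta_i)$. With probability tending to one, $|\widehat\Omega_i-\Omega_i|\le C|\theta|H_i^2$ for all $i$. Since $E\sum H_i^2(\Lambda_i+A_n)\le CJ$,
$$\sum|\widehat\Omega_i-\Omega_i|(\Lambda_i+A_n)=O_p(J^{1/2}).$$
Lemma 4.1(1) gives $\sum(\Omega_i-E\Omega_1)=O_p(J^{1/2})$. Also $J^{1/2}=o(V_n)$, because $b\to0$, and $N\int\Omega\,dG_n\ge J/C$ by (4.12). Therefore
$$\widehat f_n-A_n=\frac{\sum\widehat\Omega_i(\Lambda_i-A_n)}{\sum\widehat\Omega_i}=\frac{\sum(\Omega_i\Lambda_i-E\Omega_1\Lambda_1)+o_p(V_n)}{(1+o_p(1))N\int\Omega\,dG_n}.\tag{4.13}$$

**Step 3** We prove normality. Let $\phi_n(u,s)=\Omega(u)\Lambda(s)/(bV_n)$. Then $|\phi_n|\le C(Jb)^{-1/2}H$, so Lemma 4.1(2) applies and $\sup|\phi_n|\to0$. Moreover $nE\phi_{n1}^2\to1$. Thus
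$$nE(e^{\mathrm i\xi\phi_{n1}}-1-\mathrm i\xi\phi_{n1})\to-\xi^2/2,$$
and $\sum(\phi_{ni}-E\phi_{n1})\xrightarrow{D}N(0,1)$. With (4.13), this proves (3.1) for $\sigma_n=V_n/(N\int\Omega\,dG_n)$. This is the quantity in (3.3), and $\sigma_n^2\le C/(Jb)\to0$.

In particular $\widehat f_n\xrightarrow{P}f_0$. Since $\Omega^2\le CH$, Lemmas 4.1(1) and 4.3 give $\sum\widehat\Omega_i^2=(1+o_p(1))N\int\Omega^2dG_n$. Hence $\widehat\sigma_n/\sigma_n\xrightarrow{P}1$. $\square$

**Proof of Theorem 3.2** By Lemma 4.2(1), $c_0$ is singular. Put $t_i=u_i+c$, $\tau=M^{-1/\beta}$ and $\kappa_n=1/(cN^{1/\beta})$. Then $z_n=O(\tau)$ and $\kappa_n\asymp1/(n^{1/\beta}x_n)\to0$. We shall also use $M\tau\le\ell_n=o(M^{1/2})$.

**Step 1** We show that $\widehat\eta>0$ with probability tending to one, and that $\widehat z=1/\widehat\eta-v^*$ satisfies
$$\Gamma:=|\widehat z-z_n|=o_p(z_n)+O_p(N^{-1/\beta}).\tag{4.14}$$
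We may assume that $Nz_n^\beta$ either tends to infinity or is bounded.

In the first case Lemma 4.3 applies. Evaluating (4.11) at $u=-c$ gives $1-\widehat\eta v^*=\delta_n(1+o_p(1))$. Since $\delta_n=z_n/(v^*+z_n)\to0$, we obtain $\widehat z/z_n\xrightarrow{P}1$.

In the second case let $z'=RN^{-1/\beta}$, with $R$ so large that $z'>2z_n$. Note that $z'=o(c)$. The variable $\widehat\Phi=N^{-1}\sum(t_i-c)w_{z'}(t_i)$ has mean $\Phi_n(z')$. By (4.3), $|t-c|w_{z'}\le C(z'^{-\beta/2}+c/z')H_{z'}$. So (4.10) and Lemma 4.1(1) give
$$\operatorname{Var}\widehat\Phi\le CN^{-1}(1+cz'^{\,\beta/2-1})^2.$$

If $cz'^{\,\beta/2-1}\le1$, then $\Phi_n(z')=D_0+o(1)$ by (4.7), and $P(\widehat\Phi\le0)\le C/N$.

If $cz'^{\,\beta/2-1}>1$, we use (4.8). For $0<z\le z'$, restricting to $t\le z$ shows that $\int(t-c)^2w_z^2dG_n\ge c^2z^{\beta-2}/C$. Integrating over $[z'/2,z']$ and using $\Phi_n(z'/2)>0$, we find $\Phi_n(z')\ge cz'^{\,\beta-1}/C$. Then $P(\widehat\Phi\le0)\le C/(Nz'^{\,\beta})=CR^{-\beta}$.

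The left side of (2.1) is decreasing in the multiplier. So $\widehat\Phi>0$ implies $\widehat\eta>1/(v^*+z')$, that is, $\widehat\eta>0$ and $\widehat z<z'$.

On the other hand, $d(t_i)+\widehat z>0$ whenever $|u_i|\le1$, so $\widehat z>-C\min t_i$ by (4.2). The number of $t_i\le z'$ has mean of order $R^\beta$ and variance $O(R^\beta)$. Hence $\min t_i=O_p(N^{-1/\beta})$, and (4.14) follows.

Since $N^{-1/\beta}=b^{1/\beta}\tau$, relations (4.14) and (4.5) give
$$\Gamma=o_p(\tau),\qquad\Gamma/c=o_p(M^{-1/2})+O_p(\kappa_n).\tag{4.15}$$
By (4.2), there is $C_0\ge1$ such that, with probability tending to one, $d(t)\ge2\Gamma$ for all $t\ge C_0\Gamma$. For these $t$, (4.3) yields
$$|w_{\widehat z}(t)-w_{z_n}(t)|\le\frac{2\Gamma K(u)}{d(t)^2}\le C\Gamma\Big(\frac1{t^2}+\frac1c\Big).\tag{4.16}$$

The RNW weights are proportional to $w_{\widehat z}(t_i)\ge0$, and (2.1) says that $c\sum w_{\widehat z}(t_i)=\sum t_iw_{\widehat z}(t_i)$. Consequently
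$$\widehat f_n=\frac c{M\tau}\,\frac{T(\widehat z)}{D(\widehat z)},\qquad T(z)=\tau\sum w_z(t_i)\Lambda(s_i),\qquad D(z)=\frac1N\sum t_iw_z(t_i).\tag{4.17}$$

**Step 2** We treat the denominator. The terms with $t_i<C_0\Gamma$ contribute at most
$$C_0\Gamma N^{-1}\sum w_{\widehat z}(t_i)=C_0(\Gamma/c)D(\widehat z)$$
to $D(\widehat z)$. For these terms, $t_iw_{z_n}(t_i)\le C\le C(\Gamma/t_i)^{\beta/2}$. For the other terms, (4.16) gives
$$t_i|w_{\widehat z}(t_i)-w_{z_n}(t_i)|\le C\{(\Gamma/t_i)^{\beta/2}+\Gamma/c\}.$$
Since $\int t^{-\beta/2}dG_n\le C$, we obtain
$$|D(\widehat z)-D(z_n)|\le C_0(\Gamma/c)D(\widehat z)+O_p(\Gamma^{\beta/2}+\Gamma/c).$$
By Lemma 4.1(1), $D(z_n)=\bar D_n+O_p(N^{-1/2})$, where $\bar D_n=\int tw_{z_n}dG_n\to D_0$. With (4.15), this gives first $D(\widehat z)=O_p(1)$ and then
$$D(\widehat z)=\bar D_n+o_p(M^{-1/2})+O_p(\kappa_n).\tag{4.18}$$

**Step 3** We replace $\widehat z$ by $z_n$ in the numerator. Fix $\gamma>0$. With probability at least $1-C\gamma^\beta-o(1)$, we have $C_0\Gamma\le\gamma\tau$ and no index satisfies both $t_i<\gamma\tau$ and $|s_i|\le1$. On this event, (4.16) gives
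$$|T(\widehat z)-T(z_n)|\le C\tau\Gamma\sum(t_i^{-2}+c^{-1})I(t_i\ge\gamma\tau,\,|s_i|\le1).$$
The sum has mean at most $C(\gamma^{\beta-2}\tau^{-2}+M/c)$. Since $\gamma$ is arbitrary, (4.15) yields
$$T(\widehat z)-T(z_n)=O_p(\Gamma/\tau+M\tau\Gamma/c)=o_p(1)+O_p(\ell_n\kappa_n).\tag{4.19}$$

**Step 4** We find the limit of $T(z_n)=\sum\phi_{ni}$, where $\phi_n=\tau w_{z_n}(t)\Lambda(s)$. We have $\min(|\phi_n|,1)\le CH_\tau$, and $M[H_\tau]^2\le C$ by (4.10). So Lemma 4.1(2) applies.

Put $r=t/(q\tau)$. By (4.3)-(4.5), $|\phi_n|\le C/r$ and $\phi_n\to\Lambda(s)/(r+\rho)$ for fixed $r>0$ and $s$. On $\{|u|\le1,|s|\le1\}$, $n$ times the density of $(r_1,s_1)$ is at most $Cr^{\beta-1}$, and it converges pointwise to $\lambda_0\beta r^{\beta-1}$. Let
$$a_n=nE\{\phi_{n1}I(r_1>1)\}=M\tau\int_{t>q\tau}m_n(ht)\,w_{z_n}(t)\,dG_n.$$
The function $r^{\beta-1}\min(1,r^{-2})$ is integrable on $(0,\infty)$. By dominated convergence, $nE(e^{\mathrm i\xi\phi_{n1}}-1)-\mathrm i\xi a_n$ tends to the right side of (3.5). Thus
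$$T(z_n)-a_n\xrightarrow{D}S.\tag{4.20}$$

By (4.3), $a_n=O(\ell_n)$. Since $\omega_n$ is proportional to $w_{z_n}$, we have $A_n'=ca_n/(M\tau\bar D_n)$. Therefore (4.17) gives
$$\frac{M\tau}c(\widehat f_n-A_n')=\frac{T(\widehat z)-a_n}{D(\widehat z)}+a_n\Big(\frac1{D(\widehat z)}-\frac1{\bar D_n}\Big).$$
Now (4.18)-(4.20) prove (3.4). $\square$

We record one consequence, under the assumptions of Theorem 3.2. If $\beta=1$, then (4.3) and (4.4) give $a_n\sim f_0\log M$. If $\beta>1$, dominated convergence gives
$$\frac{a_n}{M\tau}\to f_0\int\frac{K}{v+c_0K(c_0)}\,dG^{c_0}.$$
In both cases $a_n\asymp\ell_n\to\infty$, so (3.4) implies $\widehat f_n/A_n'\xrightarrow{P}1$. That is,
$$\frac{\widehat f_n}{c\log M}\xrightarrow{P}f_0\quad(\beta=1),\qquad\widehat f_n\xrightarrow{P}\vartheta(c_0)f_0\quad(\beta>1).\tag{4.21}$$

**Proof of Theorem 3.1 (necessity)** Suppose that (3.1) holds with $A_n\to f_0$, but that $\rho_n\not\to\infty$. Pass to a subsequence on which $\rho_n\to\rho<\infty$ and $\ell_n\kappa_n$ either tends to zero or stays bounded away from zero.

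In the first case, Theorem 3.2 and Lemma 5.2 force $S$ to be Gaussian. This is impossible, since its Lévy measure is nonzero.

In the second case, $\beta\ge1$ and $c\le C\ell_nN^{-1/\beta}$. Hence $c\log M\to0$ if $\beta=1$, and $c\to0$ if $\beta>1$. By (4.21), $\widehat f_n\xrightarrow{P}0$. But (3.1) gives $P(\widehat f_n>A_n)\to1/2$, and $A_n\to f_0>0$. This is a contradiction. $\square$

**Proof of Corollary 3.1** We may assume that $c_n$ and $\rho_n$ converge in $[0,\infty]$. If $\rho_n\to\infty$, then $\widehat f_n\xrightarrow{P}f_0$ by Theorem 3.1.

(1) Lemma 4.2 gives $\rho_n^{1-\beta}\asymp\bar cM^{1/\beta-1}$, which proves the first claim. If $\rho_n\to\rho<\infty$, then $c/(M\tau)$ tends to a positive multiple of $\rho^{1-\beta}$. By (4.17)-(4.20), $\widehat f_n$ tends to zero when $\rho=0$. When $\rho>0$, the same relations show that $\widehat f_n-A_n'$ has a nondegenerate limit law. In neither case is $\widehat f_n$ consistent.

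(2) If $c_0>0$, then $\rho_n\to\infty$ and $c\log M\to\infty$, so all claims hold. If $c_0=0$, Lemma 4.2(3) gives
$$c\log\rho_n=c\log M-1+o(1).$$
This proves the claims about $\rho_n$. It also shows that $\liminf c\log M\ge1$ when $\rho_n\to\infty$, and that $\limsup c\log M\le1$ when $\rho_n$ is bounded. Combining this with (4.21) and $\log M\sim\log(nhb)$ gives (1.1).

(3) The regular case follows from Lemma 4.2(1). Let $c_0$ be singular. For $c_0>0$, inequality (4.6) is equivalent to $\vartheta(c_0)\le1$, while $\vartheta(0)=0$. If $z_n>0$ infinitely often, then (4.9) and dominated convergence give $\vartheta(c_0)=1$. So $\vartheta(c_0)<1$ implies $\rho_n=0$ for large $n$. The limit of $\widehat f_n$ now follows from (4.21) if $\rho_n$ is bounded, and from Theorem 3.1 if $\rho_n\to\infty$.

Finally, the proof of (4.2) and (4.3) for $c_0=0$ applies to every small $c$. It gives $\int w_0\,dG^c\le C$ and $\int tw_0\,dG^c\to1$ as $c\to0$. Hence, for small $c$, (4.6) holds and $\vartheta(c)\le Cc<1$. $\square$

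## 5 Appendix

**Lemma 5.1** (Hall and Heyde (1980), Theorem A.5) *Let $W_1$ and $W_2$ be real random variables bounded by $1$ in absolute value. Suppose that they are measurable with respect to $\sigma\{(X_i,Y_i),i\le l\}$ and $\sigma\{(X_i,Y_i),i\ge l+k\}$ respectively. Then $|\operatorname{Cov}(W_1,W_2)|\le4\alpha(k)$.*

For complex variables, separating real and imaginary parts gives the bound $16\alpha(k)$.

**Lemma 5.2** (Billingsley (1995), Theorem 14.2) *Suppose that $(W_n-A_n)/B_n$ and $(W_n-A_n')/B_n'$, with constants $A_n,A_n'$ and $B_n,B_n'>0$, converge in distribution to nondegenerate limits. Then the two limit laws differ only by location and scale.*

## References

[1] J.-M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, *ESAIM: Probability and Statistics*, **12**(2008), 154-172.

[2] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, New York, 1995.

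[3] D. Bosq, F. Merlevède, M. Peligrad, Asymptotic normality for density kernel estimators in discrete and continuous time, *Journal of Multivariate Analysis*, **68**(1999), 78-95.

[4] Z. Cai, Weighted Nadaraya-Watson regression estimation, *Statistics & Probability Letters*, **51**(2001), 307-318.

[5] J. Dedecker, F. Merlevède, Necessary and sufficient conditions for the conditional central limit theorem, *Annals of Probability*, **30**(2002), 1044-1081.

[6] J.G. De Gooijer, D. Zerom, On conditional density estimation, *Statistica Neerlandica*, **57**(2003), 159-176.

[7] M. El Machkouri, Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields, *Statistical Inference for Stochastic Processes*, **14**(2011), 73-84.

[8] S. Ghosh, S. Chaudhuri, Maximum likelihood under constraints: degeneracies and random critical points, arXiv:1910.01396, 2019.

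[9] P. Hall, C.C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[10] P. Hall, R.C. Wolff, Q. Yao, Methods for estimating a conditional distribution function, *Journal of the American Statistical Association*, **94**(1999), 154-163.

[11] H.Y. Liang, Weighted nonparametric regression estimation with truncated and dependent data, *Journal of Nonparametric Statistics*, **24**(2012), 1051-1073.

[12] A. Owen, Empirical likelihood ratio confidence regions, *Annals of Statistics*, **18**(1990), 90-120.

[13] E. Rio, Covariance inequalities for strongly mixing processes, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **29**(1993), 587-597.

[14] Y. Wang, X. Xiong, Re-weighted Nadaraya-Watson estimation of conditional density, *Annals of Applied Mathematics*, **33**(2017), 63-76.

[15] K.L. Xu, P.C.B. Phillips, Tilted nonparametric estimation of volatility functions with empirical applications, *Journal of Business & Economic Statistics*, **29**(2011), 518-528.
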